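# The Cost in Secure Products of Multiple Linear Regression on Horizontally Partitioned Data

Claude

*Autonomous unpublished manuscript*

We consider several parties who hold different cases of one data set and want the least squares coefficients without disclosing anything else. Protocols such as that of Hall, Fienberg, and Nardi (2011) reduce this task to secure modular products. We ask how much secure multiplication any information-theoretic reduction needs. With $p$ covariates and $L$-bit integer data, exact coefficients require products of total length at least $p(p+1)L/5$ bits between every pair of parties. Coefficients accurate to $f$ binary places require $\Omega(p\min(f,pL))$ bits. These bounds hold for security against semi-honest coalitions of all but one party. They assume at least $5p^2$ cases per party, that $L$ and $f$ exceed a large constant times $\log 2p$, and that the statistical error is at most a small constant over the square of the number of rounds. We give an exact protocol that meets the first bound within an absolute constant when $L$ is very large compared with $p$. No secure products are needed if the parties also disclose $X^TX$ modulo one short random prime.

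*Key words:* Combining data sources; lower bounds; oblivious linear evaluation; secure multi-party computation; weighted average problem.

## 1. Introduction

Agencies that record the same variables on different individuals can fit a pooled regression by adding up their sufficient statistics. Karr et al. (2005) do this with secure summation, which is cheap but releases the pooled matrix $X^TX$. Hall, Fienberg, and Nardi (2011) require that nothing beyond the coefficient vector be released. They keep $X^TX$ in additive shares, invert it by Newton's method, and measure the work by the number of secure products, since sums are computed locally.

Much subsequent research has lowered the cost of this approach; see, e.g., Nikolaenko et al. (2013) and Gascón et al. (2017). Giacomelli et al. (2018) and Blom et al. (2021) avoid rounding and recover the exact rational solution by working modulo an integer of order $pL$ bits. Schoolbook elimination with such a modulus multiplies operands of total length of order $p^4L$. The fastest algorithms for integer linear systems, with no security requirement, use about $p^\omega L$ bit operations, where $\omega$ is the exponent of matrix multiplication (Storjohann 2005).

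In this article we ask how far the amount of secure multiplication can be reduced when communication and local computation are free. We treat horizontally partitioned data, where the parties can form shares of $X^TX$ at no cost, so that the whole expense lies in solving the normal equations.

There is a well-developed method for such lower bounds. One finds a measure of dependence between the parties' views that communication cannot increase, and evaluates it on their inputs and outputs; see Beimel and Malkin (2004), Wolf and Wullschleger (2008), Winkler and Wullschleger (2014), and Prabhakaran and Prabhakaran (2014). The method is effective when only one party receives the output. When both receive the regression coefficients, these measures are zero for independent inputs, as we explain in Section 2. The classification of Kushilevitz (1992), extended to statistical security by Maji, Prabhakaran, and Rosulek (2009), does cover such functions, but it only distinguishes zero cost from positive cost. We know of no earlier lower bound linear in $L$, even for $p=1$, which is the weighted average problem of Jha, Kruger, and McDaniel (2005).

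Under the conditions in the abstract we prove a lower bound of order $p^2L$, the length of the sufficient statistics. For $L$ large enough we match it by a protocol whose cost does not involve $\omega$. Nearly the same protocol runs with no secure products if it may disclose $O(p^2\log(pL/\epsilon))$ further bits, where $\epsilon$ is the error. Thus a cost linear in $L$ is needed to protect logarithmically many bits. In the data sets used for our lower bound, each party has only a single bit to protect.

Section 2 gives the model and the results. Sections 3 and 4 prove the lower bound for two parties, and Section 5 extends it to more. Section 6 gives the protocol. Appendix A shows that exact coefficients can determine almost all of a suitably scaled covariance matrix, a fact that the lower bound uses.

## 2. Setting

There are $K\ge2$ parties. Party $i$ holds $X_i\in\mathbb Z^{n\times p}$ and $y_i\in\mathbb Z^n$, with entries of absolute value below $2^L$. Put $A_i=X_i^TX_i$ and $b_i=X_i^Ty_i$, and let $A$ and $b$ be their sums. We assume that $A$ is nonsingular, and the target is

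$$\hat\beta=A^{-1}b. \tag{1}$$

Logarithms are to base 2, and $h$ is the binary entropy function.

The parties have private channels, private and public coins, and an ideal *secure product*. In a product modulo $N$, two parties supply one residue each and receive uniformly random additive shares of the product. A protocol runs for $r$ rounds, each consisting of messages or of parallel products. The list of products and their moduli is fixed in advance, possibly by the public coins. All alphabets and coin spaces are finite.

The *cost* for a pair of parties is the largest possible sum of $\log N$ over that pair's products. Counting bits makes products of different sizes comparable. A product modulo 2 is equivalent to an oblivious transfer of one bit.

A protocol has *precision* $f$ and *error* $\epsilon$ if the following hold for all data:

- With probability at least $1-\epsilon$, every party outputs $\hat\beta$ to within $2^{-f}$ in each coordinate. An *exact* protocol has $f=\infty$.
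- The joint view of any $K-1$ or fewer semi-honest parties can be simulated, to variation distance $\epsilon$, from their data and the exact $\hat\beta$.

The simulator receives the exact $\hat\beta$ even when $f$ is finite, and it need not be efficient. Both conventions strengthen the lower bound.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $n\ge5p^2$ and $\min(f,L)\ge c_0\log 2p$. In every $r$-round protocol with precision $f$ and error $\epsilon\le1/(c_0r^2)$, the cost for every pair of parties is at least $p\min(f,pL)/120$. If the protocol is exact, the cost for every pair is at least $p(p+1)L/5$.*

The condition on $\epsilon$ covers perfect security with any number of rounds, and negligible error with polynomially many rounds.

**Theorem 2.** *Let $K,n\le2^L$, let $0<\epsilon<1/2$, and put $\kappa=\log(pL/\epsilon)$.*

*(a) There is an exact protocol with error $\epsilon$ and $O(pL)$ rounds whose cost for each pair is*
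$$O\big(p^2L+(p+1)^{p+1}\kappa\big).$$

*(b) The cost can be made zero if the simulator is also given $A$ modulo a public random prime of $O(\kappa)$ bits.*

All implied constants are absolute. For example, fix $p$ and $K$, put $\epsilon=2^{-\sqrt L}$, and let $L$ grow. Among exact protocols with polynomially many rounds, the least cost per pair is then $\Theta(p^2L)$, and the least total cost is $\Theta(K^2p^2L)$.

To see why the usual method does not give Theorem 1, take two parties with designs of full rank. Appendix A.1 of Hall et al. (2011) introduces the vector

$$\Delta=A_1\hat\beta-b_1=b_2-A_2\hat\beta. \tag{2}$$

Each party can compute $\Delta$ from its own data and the output. For given $(\hat\beta,\Delta)$, Equation (2) constrains the two data sets separately. Independent data sets therefore remain independent given a value that both parties know, and this is precisely the situation in which the measures cited above vanish. It also follows that regression has no embedded OR, so by Kilian (1991) it does not yield oblivious transfer. We will instead have to account for the cost message by message.

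For the lower bound we move the products into a setup phase (Beaver 1991). For each product, a dealer gives the two parties independent uniform residues $u_0,v_0$ and random shares $\sigma_1,\sigma_2$ of $u_0v_0$. To multiply $u$ by $v$, they exchange $u-u_0$ and $v-v_0$ and take the shares $\sigma_1+u_0(v-v_0)$ and $\sigma_2+(u-u_0)v$. This preserves the error and the number of rounds. If $U$ and $V$ denote the two parties' setup values, including the public coins, then

$$H(U\mid V)+H(V\mid U)\le 2\cdot\text{cost}. \tag{3}$$

## 3. A Two-Party Lower Bound for Weighted Averages

Suppose Party $i$ holds a positive weight $a_i$ and a total $w_i\in\mathbb Z^D$, and both are to learn $(w_1+w_2)/(a_1+a_2)$. For $\xi,\eta\in\mathbb Z^D$, consider the inputs in Table 1.

*Table 1. Inputs (weight, total) with a common weighted average*

| | Main input | Alternative input |
|---|---|---|
| Party 1 | $(5,\ 12\xi)$ | $(1,\ 4(\xi+\eta))$ |
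| Party 2 | $(1,\ -6\eta)$ | $(7,\ 12(\xi-\eta))$ |

Every combination has weighted average

$$z=2\xi-\eta. \tag{4}$$

In a secure protocol, Party 2 therefore cannot tell whether Party 1 holds $\xi$ or $\xi+\eta$. Likewise Party 1 cannot tell whether Party 2 holds $\eta$ or $\xi-\eta$. We show that these two facts alone limit what the transcript can reveal.

Fix an integer $R\ge2$ and define

$$\mathcal Y=\{0,\dots,R-1\}^D,\quad \mathcal X=\{0,\dots,4DR-1\}^D,\quad \mathcal X^+=\{-R,\dots,4DR+R-1\}^D .$$

Then $|\mathcal X^+|/|\mathcal X|=(1+1/2D)^D<2$. For $\xi\in\mathcal X$ and $\eta,\eta'\in\mathcal Y$, both $\xi-\eta$ and $\xi-\eta+\eta'$ lie in $\mathcal X^+$.

Let $(U,V)$ be any setup independent of the inputs. The transcript is $M=(M_1,\dots,M_m)$, with the sender of each message fixed in advance. A *strategy* gives the distribution of a party's next message as a function of its setup value and the earlier messages. Party 1 has families of strategies $\mathsf A(\cdot)$ and $\mathsf A'(\cdot)$, and Party 2 has families $\mathsf B(\cdot)$ and $\mathsf B'(\cdot)$. We call $(\mathsf A(\xi),\mathsf B(\eta))$ the *main execution*.

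**Proposition 3.** *Let $\delta\le1/12$. Suppose that for all $\xi\in\mathcal X^+$ and $\eta\in\mathcal Y$:*

*(i) replacing $\mathsf A(\xi)$ by $\mathsf A'(\xi+\eta)$ in the main execution changes the law of $(V,M)$ by at most $\delta$ in variation distance;*

*(ii) replacing $\mathsf B(\eta)$ by $\mathsf B'(\xi-\eta)$ in the main execution changes the law of $(U,M)$ by at most $\delta$.*

*Let $\xi$ and $\eta$ be independent and uniform on $\mathcal X$ and $\mathcal Y$, and put $S=\xi-\eta$. Then, in the main execution,*

$$I(\eta;M\mid S)\le H(U\mid V)+H(V\mid U)+m\{6\delta D\log R+h(6\delta)\}.$$

*Proof.* Since the setup is independent of the inputs,

$$I(\eta;M\mid S)\le I(\eta;M\mid S,U,V)=\sum_t I(\eta;M_t\mid S,M_{<t},U,V).$$

If Party 1 sends $M_t$, the corresponding term is at most

$$I(\eta,U;M_t\mid S,M_{<t},V)=I(\eta;M_t\mid S,M_{<t},V)+I(U;M_t\mid \xi,\eta,M_{<t},V). \tag{5}$$

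By the chain rule, the last terms in (5) sum to at most $H(U\mid V)$. For Party 2's messages we exchange $U$ and $V$ and obtain $H(V\mid U)$.

Fix $t$, and let $\tau$ consist of $M_{<t}$ and the setup value of the *receiver* of $M_t$. It remains to prove

$$I(\eta;M_t\mid S,\tau)\le6\delta D\log R+h(6\delta). \tag{6}$$

*A criterion for (6).* We use the continuity bound of Alhejji and Smith (2020). Suppose that two laws of a finitely valued pair $(Y,W)$, with $Y\in\mathcal Y$, are within variation distance $\theta\le1-1/|\mathcal Y|$. Then their values of $H(Y\mid W)$ differ by at most $\theta\log|\mathcal Y|+h(\theta)$.

Let $P(\xi,\eta,\tau,\mu)$ be the law of $(\xi,\eta,\tau,M_t)$. We claim that (6) holds whenever $P$ is within $\ell_1$ distance $6\delta$ of a function

$$Q(\xi,\eta,\tau,\mu)=Q_1(\xi,\eta,\tau)\,Q_2(\xi-\eta,\tau,\mu),\qquad Q_1,Q_2\ge0. \tag{7}$$

Indeed, we may rescale the factors so that $Q_2$ sums to one over $\mu$. Then $Q_1$ is within $\ell_1$ distance $6\delta$ of the marginal $P(\xi,\eta,\tau)$. Hence $P$ is within variation distance $6\delta$ of the probability law $P(\xi,\eta,\tau)Q_2(\xi-\eta,\tau,\mu)$. Under that law, $H(\eta\mid S,\tau,M_t)$ equals $H_P(\eta\mid S,\tau)$. The continuity bound now gives (6).

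*Messages of Party 2.* Here $\tau$ contains $U$. In the execution $(\mathsf A(\xi),\mathsf B'(\xi-\eta))$, the probability of $(\tau,\mu)$ has two factors. The first is the product of Party 1's message probabilities, and depends on $(\xi,\tau)$. The second is the sum over $V$ of the setup probability times Party 2's message probabilities, and depends on $(\xi-\eta,\tau,\mu)$. This gives the form (7), and by (ii) the $\ell_1$ distance from $P$ is at most $2\delta$.

*Messages of Party 1.* Hypothesis (i) says that these messages can be produced from $\xi+\eta$. We must produce them from $\xi-\eta$, although no strategy of Party 1 has that input. We reverse the sign with a second copy of $\eta$, a device familiar from the sum and difference inequalities for entropy (Ruzsa 2009).

Now $\tau$ contains $V$. In the main execution, the probability of $(\tau,\mu)$ is $\alpha_{\tau\mu}(\xi)\gamma_\tau(\eta)$. Here $\gamma_\tau$ is the product of Party 2's message probabilities, and $\alpha_{\tau\mu}$ is the sum over $U$ of the remaining factors. With Party 1's alternative strategy, the probability is $\alpha'_{\tau\mu}(\xi+\eta)\gamma_\tau(\eta)$. Define

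$$E_\tau(\xi,\eta)=\sum_\mu\big|\alpha_{\tau\mu}(\xi)-\alpha'_{\tau\mu}(\xi+\eta)\big| .$$

By (i),

$$\sum_\tau\gamma_\tau(\eta)E_\tau(\xi,\eta)\le2\delta\qquad(\xi\in\mathcal X^+,\ \eta\in\mathcal Y). \tag{8}$$

We ignore any $\tau$ for which $\gamma_\tau$ vanishes on $\mathcal Y$, and set

$$\pi_\tau(\eta')=\frac{\gamma_\tau(\eta')}{\sum_{\eta\in\mathcal Y}\gamma_\tau(\eta)},\qquad \alpha^*_{\tau\mu}(s)=\sum_{\eta'\in\mathcal Y}\pi_\tau(\eta')\,\alpha_{\tau\mu}(s+\eta').$$

The pairs $(\xi,\eta')$ and $(\xi-\eta+\eta',\eta)$ have the same sum. Passing through $\alpha'_{\tau\mu}(\xi+\eta')$ in the triangle inequality therefore gives

$$\sum_\mu\big|\alpha_{\tau\mu}(\xi)-\alpha^*_{\tau\mu}(\xi-\eta)\big|\le\sum_{\eta'}\pi_\tau(\eta')\big\{E_\tau(\xi,\eta')+E_\tau(\xi-\eta+\eta',\eta)\big\}. \tag{9}$$

Multiply (9) by $\gamma_\tau(\eta)/(|\mathcal X||\mathcal Y|)$ and sum over $\xi\in\mathcal X$, $\eta\in\mathcal Y$ and $\tau$.

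For the first term in braces, $\sum_\eta\gamma_\tau(\eta)\pi_\tau(\eta')=\gamma_\tau(\eta')$, so (8) bounds its contribution by $2\delta$. For the second,

$$\sum_{\xi\in\mathcal X}E_\tau(\xi-\eta+\eta',\eta)\le\sum_{\xi\in\mathcal X^+}E_\tau(\xi,\eta).$$

The right side does not involve $\eta'$, so (8) bounds this contribution by $2\delta|\mathcal X^+|/|\mathcal X|\le4\delta$.

Thus $P$ is within $\ell_1$ distance $6\delta$ of $\gamma_\tau(\eta)\alpha^*_{\tau\mu}(\xi-\eta)/(|\mathcal X||\mathcal Y|)$, which has the form (7). ∎

## 4. A Two-Party Lower Bound for Linear Regression

We now embed a weighted average in regression. Placing it in $X^Ty$ would use only $p$ coordinates. To obtain order $p^2$ coordinates we place it in $X^TX$, using the fact that (1) is unchanged when $A$ and $b$ are multiplied by the same scalar.

### 4.1. The Data Sets

For an exact protocol put $k=p$ and $L'=L$. For finite precision put

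$$L'=\min(L,\lfloor f/6\rfloor),\qquad k=\min(p,\lfloor f/(6L')\rfloor).$$

In the latter case,

$$f\ge4kL'+2,\qquad kL'\ge\min(f,pL)/12. \tag{10}$$

Form $\lfloor p/k\rfloor$ disjoint blocks of $k$ covariates each, and let

$$D=\lfloor p/k\rfloor\,k(k+1)/2,\qquad\text{so that}\quad pk/4\le D\le p^2 .$$

For $w\in\mathbb Z^D$, let $\operatorname{Sym}(w)$ be the symmetric $p\times p$ matrix whose diagonal blocks have the entries of $w$ in their upper triangles, with zeros outside the blocks. Let $e$ be the indicator vector of the last covariate in each block.

Put $W=72DR$ and $B=2pW^2$, where $R$ is the largest integer for which $8B<2^{2L'}$. Then

$$\log R=L'-O(\log2p).$$

For $c_0$ large, $R\ge2^{L'/2}$. If $\xi\in\mathcal X^+$ and $\eta\in\mathcal Y$, then $z$ and all the totals in Table 1 have entries of absolute value at most $W$.

A party with weight $a\in\{1,5,7\}$ and total $w$ builds a data set with

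$$X_i^TX_i=aBI+\operatorname{Sym}(w),\qquad X_i^Ty_i=ae. \tag{11}$$

With $e_j$ denoting the coordinate vectors, it uses the following cases.

- For each $j<j'$ in the same block, it includes covariates $e_j+w_{jj'}e_{j'}$ with response 0.
- For the last index $j$ of each block, it includes covariates $e_j$ with response $a$.
- These cases contribute at most $pW^2$ to each diagonal entry, which leaves an integer deficit between 0 and $8B$. The party writes the $j$th deficit as a sum of four squares and includes the four corresponding multiples of $e_j$, with response 0.

There are at most $p(p-1)/2+5p\le5p^2$ cases, and every entry is below $2^{L'}$ in absolute value. Zero rows bring the number of cases up to $n$.

By (4) and (11), every combination in Table 1 gives

$$\hat\beta=\{BI+\operatorname{Sym}(z)\}^{-1}e. \tag{12}$$

The matrix in braces has eigenvalues in $[B-kW,B+kW]\subset(0,2B)$. Each block therefore has determinant below $2^{2kL'}$, and the same bound holds for the denominators of $\hat\beta$.

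The following lemma, proved in Appendix A, says that these $p$ fractions nearly determine all $D$ entries of $z$.

**Lemma 4.** *For independent uniform $\xi\in\mathcal X$ and $\eta\in\mathcal Y$, we have $H(z\mid\hat\beta)=O(D\log(2pL'))$.*

### 4.2. Completing the Proof for Two Parties

Take a protocol as in Theorem 1 and move its products into the setup. Write each round as a message from Party 1 followed by a message from Party 2.

We append one final message. Party 1 rounds each coordinate of its output to the nearest fraction with denominator below $2^{2kL'}$ and sends the result. Distinct fractions of this kind differ by more than $2^{-4kL'}$. By (10), or by exactness, the final message equals $\hat\beta$ with probability at least $1-\epsilon$. There are now $m=2r+1$ messages.

The four strategies of Proposition 3 run this protocol on the data sets built from Table 1. In each of (i) and (ii), the two executions have the same $\hat\beta$ and the same data for the observing party. That party's original views are thus within variation distance $2\epsilon$. The final message adds at most $2\epsilon$, so the proposition applies with $\delta=4\epsilon$.

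We next bound $I(\eta;M\mid S)$ from below. Since $S\in\mathcal X^+$,

$$H(\eta\mid S)=H(\xi,\eta)-H(S)\ge D\log R-1 .$$

Since $\eta=z-2S$, the continuity bound applied to the final message gives

$$H(\eta\mid S,M)\le H(z\mid\hat\beta)+\epsilon D\log R+h(\epsilon).$$

Combining these inequalities with (3), Proposition 3 and Lemma 4, and using $m+1\le4r$, we obtain

$$2\cdot\text{cost}\ge(1-96r\epsilon)D\log R-1-4r\,h(24\epsilon)-O(D\log(2pL')).$$

Now $h(\theta)\le2\sqrt\theta$ and $\epsilon\le1/(c_0r^2)$. Also $L'/\log2p$ is as large as we please when $c_0$ is large. For a sufficiently large absolute $c_0$, it follows that

$$\text{cost}\ge0.4\,DL' .$$

For an exact protocol the right side is $p(p+1)L/5$. For finite precision it is at least $pkL'/10\ge p\min(f,pL)/120$, by (10). This proves Theorem 1 for $K=2$. ∎

## 5. Extension to K > 2 Parties

Products shared with a third party cannot substitute for a pair's own products. The idea is to make the third parties public, as in the argument of Harnik, Ishai, and Kushilevitz (2007) on the need for pairwise oblivious transfer channels.

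Consider Parties 1 and 2, and give all the others zero data. Move every product into the setup. Let $Z$ consist of the public coins together with the private coins and setup values of Parties $3,\dots,K$.

We form a two-party protocol in which $U$ and $V$ each contain $Z$ and the respective party's values for the products between Parties 1 and 2. Each of the two privately samples its remaining setup values from their conditional law given $Z$. This reproduces the original setup, because different products are independent given the public coins. Inequality (3) holds with the cost of this one pair.

In each round, Parties 1 and 2 send one another everything they would have sent to anyone. Both can then run the remaining parties. The pair $(V,M)$ is determined by the view of the coalition that omits Party 1, and $(U,M)$ by the view of the coalition that omits Party 2. The argument of Section 4.2 therefore applies unchanged. Since the pair was arbitrary, Theorem 1 follows. ∎

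## 6. A Protocol That Attains the Bound

We adapt the lifting method of Dixon (1982), which finds the digits of $\hat\beta$ in a prime base $q$ by repeatedly applying $A^{-1}\bmod q$. Two features make it cheap in our setting. The digits are determined by the output, so they can be published, and each party can then update its residual without secure products. Also, the same secret matrix is applied at every step, so all its products can be prepared in one batch.

### 6.1. Many Products with One Matrix

The next lemma is an elementary construction in the style of Coppersmith (1982), Lotti and Romani (1983), and Cohn et al. (2005). We use it only as a tool and include the proof for completeness.

**Lemma 5.** *Over any commutative ring, a $p\times p$ matrix $J$ can be applied to $T$ vectors by a bilinear algorithm with at most $8pT+(p+1)^{p+1}$ multiplications.*

*Proof.* Let $s=\lceil p/2\rceil$. We index the multiplications by points $x=(i_1,j_1,\dots,i_s,j_s)$ of $\{0,\dots,p\}^{2s}$. Set $J_{ij}=0$ when either index is 0. Let $\mathbf 1_u$ be the indicator of $u$, and put $\phi_u=\mathbf 1_u-\mathbf 1_0$.

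A label $\lambda$ consists of $a\in\{1,\dots,s\}$ and of $u_d,v_d\in\{1,\dots,p\}$ for every $d\ne a$. For $1\le u,v\le p$ define

$$G_{\lambda v}(x)=\phi_v(j_a)\prod_{d\ne a}\mathbf 1_{u_d}(i_d)\phi_{v_d}(j_d),\qquad F_{\lambda u}(x)=\phi_u(i_a)\prod_{d\ne a}\phi_{u_d}(i_d)\mathbf 1_{v_d}(j_d).$$

Given one vector $\rho^\lambda$ for each label, we claim that

$$(J\rho^\lambda)_u=\sum_xF_{\lambda u}(x)\Big(\sum_{c=1}^sJ_{i_cj_c}\Big)\Big(\sum_{\lambda',v}\rho^{\lambda'}_vG_{\lambda'v}(x)\Big). \tag{13}$$

Consider the term with given $c,\lambda',v$, and let $a'$ be the first component of $\lambda'$. If $c\ne a$, summing over $j_a$ gives zero, because the only factor involving $j_a$ is a function $\phi$. If $c\ne a'$, summing over $i_{a'}$ gives zero for the same reason. If $c=a=a'$, the sums over the other coordinates force $\lambda'=\lambda$, and the sum over $(i_a,j_a)$ gives $J_{uv}$. This proves (13).

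One batch thus handles $T_0=sp^{2s-2}$ vectors with $(p+1)^{2s}\le4p^{2s}\le8pT_0$ multiplications. A final incomplete batch costs at most $(p+1)^{p+1}$. ∎

### 6.2. A Complete Protocol

We use the standard operations on additive shares modulo $q$ (Goldreich 2004). Linear operations are local. Multiplying two shared values takes two secure products for each pair of parties. A shared value is opened after its shares have been refreshed with random pairwise masks. A coalition's view of these operations can be simulated perfectly from its own inputs and the opened values.

The entries of $A$ and $b$ are below $2^{4L}$ in absolute value, and $p\le Kn\le2^{2L}$. By Hadamard's inequality and Cramer's rule, $\det A$ and the numerators and denominators of $\hat\beta$ are at most $2^{5pL}$ in absolute value.

Let $\ell=\lceil\kappa\rceil+c_1$, where $c_1$ is a large absolute constant, and let $T=\lceil(10pL+2)/\ell\rceil$. Figure 1 gives the protocol. Step 2 is the inversion method of Bar-Ilan and Beaver (1989).

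> - **Input.** Party $i$ has $A_i$ and $b_i$, and sets $c_i=b_i$.
> - **Step 1.** The public coins select a uniformly random prime $q\in[2^\ell,2^{\ell+1}]$.
> - **Step 2.** The parties share a uniform random matrix $\Gamma$ modulo $q$, and compute and open $\Gamma A$. They abort if it is singular. Otherwise they form shares of $J=(\Gamma A)^{-1}\Gamma$.
> - **Step 3.** They share uniform random vectors $\rho_0,\dots,\rho_{T-1}$ and compute shares of all the $J\rho_t$ by Lemma 5.
> - **Step 4.** For $t=0,\dots,T-1$:
>   - (a) They open $v_t=\sum_ic_i-\rho_t\bmod q$. They then open the digit $d_t=Jv_t+J\rho_t\bmod q$, taken in $\{0,\dots,q-1\}^p$.
>   - (b) Each Party $i$ privately sends each other Party $j$ a uniform vector $m_{ij}\in\{0,\dots,q-1\}^p$. Over the integers, it computes $c_i'=c_i-A_id_t+\sum_{j\ne i}(m_{ij}-m_{ji})$, and it announces $s_i=c_i'\bmod q$.
>   - (c) Party $i$ sets $c_i=(c_i'-s_i)/q$. Party 1 also adds $\sum_is_i/q$ to $c_1$.
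> - **Output.** Each party recovers $\hat\beta$ from $\sum_td_tq^t$ by rational reconstruction.
>
> *Fig. 1. A K-party protocol for the exact regression coefficients*

We first check correctness. There are $\Omega(2^\ell/\ell)$ primes to choose from, and at most $5pL/\ell$ of them divide $\det A$. The matrix $\Gamma$ is singular with probability at most $1/(q-1)$. The protocol therefore aborts with probability at most $\epsilon$.

Otherwise $J=A^{-1}\bmod q$, so $\sum_ic_i'$ is divisible by $q$, and hence so is $\sum_is_i$. After $t$ iterations,

$$q^t\sum_ic_i=b-A\sum_{j<t}d_jq^j .$$

Thus $\sum_td_tq^t\equiv\hat\beta\pmod{q^T}$. Since $q^T>2\cdot2^{10pL}$, this residue determines each coordinate of $\hat\beta$, and the Euclidean algorithm finds it (Wang 1981).

For security, suppose that $q$ does not divide $\det A$. The opened matrix $\Gamma A$ and the vectors $v_t$ are independent and uniform. The vectors $d_t$ are the $q$-adic digits of $\hat\beta$. In Step 4(b), the fresh masks exchanged outside a coalition make the other parties' announcements uniform subject to $\sum_is_i\equiv0\pmod q$. A simulator can therefore generate the coalition's view exactly from its data and $\hat\beta$. The excluded primes have total probability at most $\epsilon$.

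Only Steps 2 and 3 use secure products. The cost for each pair is at most

$$2(\ell+1)\{p^3+8pT+(p+1)^{p+1}\}=O\big(p^2L+(p+1)^{p+1}\kappa\big),$$

and there are $O(T)=O(pL)$ rounds. This proves Theorem 2(a).

For part (b), the parties open $A\bmod q$ in Step 2 and omit Step 3. The matrix $J$ is then public, so they can open each digit directly from the shares $Jc_i$. No secure product is used, and the same simulation works given $A\bmod q$. ∎

## 7. Discussion

For exact regression on horizontally partitioned data, the least possible cost per pair grows at a rate of order $p^2$ for each bit of data length. The protocol of Karr et al. (2005) avoids this cost by releasing $X^TX$, and Theorem 2(b) shows that a much smaller release suffices. It also shows that no argument which tolerates that much extra disclosure could prove Theorem 1.

The lower bound concerns information-theoretic reductions to secure products. Under computational assumptions, many oblivious transfers can be generated from a few (Beaver 1996). The theorem therefore does not bound the number of public key operations in a computationally secure implementation.

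Three gaps remain.

- The bounds match only when $p^2L$ dominates $(p+1)^{p+1}\kappa$, so the matching protocol is of theoretical rather than practical interest. For smaller $L$, schoolbook multiplication in Step 3 gives cost $O(p^3(L+\kappa))$.
- We have not matched the lower bound when the precision $f$ is much smaller than $pL$.
- We do not know whether the lower bound holds with constant error and arbitrarily many rounds.

## Appendix

### A. Information Released by Exact Least Squares Estimates

We prove Lemma 4. Over the real numbers, many covariance matrices are consistent with a given coefficient vector, as Hall et al. (2011) point out. Few of them may be integer matrices of the right size. Our argument is related to the fact that random integer matrices have few nontrivial invariant factors (Eberly, Giesbrecht, and Villard 2000). We need a version for symmetric matrices.

By subadditivity of entropy, it suffices to treat one block. Write $G$ for that $k\times k$ block of $BI+\operatorname{Sym}(z)$, and put $\beta=G^{-1}e_k$. We show that $H(G\mid\beta)=O(k^2\log(2kL'))$.

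Let $G_j$ be the leading $j\times j$ submatrix of $G$, and let $d_j=\det G_j$, so that $1\le d_j<2^{2kL'}$. Write $o_j(v)$ for the order of $v$ in the group $\mathbb Z^j/G_j\mathbb Z^j$. This is the least common denominator of $G_j^{-1}v$, so

$$d_j/o_j(v)=\gcd\big(d_j,\operatorname{adj}(G_j)v\big), \tag{14}$$

where the gcd is taken over all the entries. Put $g_j=d_j/o_j(e_j)$.

#### A.1. Counting Matrices with the Same Coefficients

The lattice $\Lambda=\{x\in\mathbb Z^k:x^T\beta\in\mathbb Z\}$ has index $o_k(e_k)$ in $\mathbb Z^k$. Since $G$ is symmetric and $G\beta=e_k$, it contains $G\mathbb Z^k$, with index $g_k$.

Suppose another matrix $G'$ in our family gives the same $\beta$. Then $(G'-G)\beta=0$, so every row of $G'-G$ lies in $\Lambda\cap[-2W,2W]^k$. Distinct points of this set lie in distinct cosets of $G\mathbb Z^k$, because every nonzero integer vector $x$ satisfies

$$\|Gx\|_\infty\ge B-kW>4W .$$

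Each row therefore has at most $g_k$ possible values, and there are at most $g_k^{\,k}$ choices of $G'$. Hence

$$H(G\mid\beta)\le k\,\mathbb E\log g_k. \tag{15}$$

#### A.2. Bounding the Cancellation

Let $v$ consist of the first $j$ entries of the last column of $G_{j+1}$. The last column of $\operatorname{adj}(G_{j+1})$ is $(-\operatorname{adj}(G_j)v,\ d_j)$. By (14),

$$g_1=1,\qquad g_{j+1}\le\frac{d_j}{o_j(v)}=g_j\,\frac{o_j(e_j)}{o_j(v)}. \tag{16}$$

Condition on every entry of $z$ except the last entry $t$ of $v$, and write $v=v'+te_j$. The entries of $z=2\xi-\eta$ are independent. Each entry of $\xi$ is uniform on $4DR$ consecutive integers, so $t$ falls in any given residue class modulo $N$ with probability at most $2/N+1/(4DR)$.

Let $\nu_q$ denote the exponent of the prime $q$ in an integer. For a prime power $q^i$ dividing $o_j(e_j)$, consider the event

$$\nu_q(o_j(v))\le\nu_q(o_j(e_j))-i. \tag{17}$$

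The group elements whose orders satisfy this inequality form a subgroup. If (17) holds for both $t$ and $t'$, that subgroup contains $(t-t')e_j$, which forces $q^i\mid t-t'$. Thus (17) has probability at most $2q^{-i}+1/(4DR)$.

The quantity $\log\{o_j(e_j)/o_j(v)\}$ is at most the sum of $\log q$ over the prime powers for which (17) holds. Consequently

$$\mathbb E\log\frac{o_j(e_j)}{o_j(v)}\le\sum_{q\mid d_j}\frac{2\log q}{q-1}+\frac{\log d_j}{4DR}.$$

The last term is at most 1, since $D\ge k$ and $R\ge2^{L'/2}$. Primes above $2kL'$ contribute at most 2 to the sum, since their logarithms add up to at most $2kL'$. By Mertens' estimate $\sum_{q\le x}(\log q)/q=O(\log x)$, the other primes contribute $O(\log(2kL'))$.

Summing in (16) gives $\mathbb E\log g_k=O(k\log(2kL'))$. Together with (15), this proves Lemma 4. ∎
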